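\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\IDS}{\mathit{IDS}}

\title{\textbf{When Is the Irrelevant Discovery Share U-Shaped?}\\[6pt]
Sharp Limits for Selection by Statistical Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The irrelevant discovery share is the proportion of statistically significant findings whose true effects are too small to matter. Hait (2026) showed that, for a continuous effect distribution, it has the same limit at very low and very high information, and found numerically that it is U-shaped in three examples. This paper determines when that shape is guaranteed.

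For the two-sided Gaussian test, the share is U-shaped in the sample size for every effect distribution if and only if the significance level satisfies
\[
\alpha\ge2\Phi(-\sqrt3)\approx0.0833.
\]
At every smaller level, including $0.05$, finite mixtures of centered normal distributions produce arbitrarily many local minima. We identify exactly the information levels at which a local maximum can occur. We also measure how far the odds of an irrelevant discovery can rise before falling again. The largest such factor is below $1.08$ at $\alpha=0.05$, but as $\alpha\to0$ it grows like
\[
\alpha^{-\xi+o(1)},\qquad \xi=\frac{21\sqrt3-36}{2}\approx0.1865.
\]

Finally, the U-shape holds at every level if the logarithms of the meaningful effect sizes have a log-concave density, whatever the distribution of the negligible effects. This covers normal, Laplace, and Student distributions, with or without an atom at zero. The results extend to chi-square tests.
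\end{abstract}

\section{Introduction}

A significance test acts as a filter on a population of effects. With little information, it passes large and small effects at nearly the same rate. With a great deal of information, it passes almost every effect that is not exactly zero. Only between these extremes does it clearly favor the effects that are large enough to matter.

Hait (2026) measured this selection by the \emph{irrelevant discovery share}
\[
\IDS=P(|\Theta|<\Delta\mid S),
\]
where $\Theta\sim G$ is the true effect, $\Delta$ is a relevance threshold, and $S$ is the event of significance. For two normal distributions and one Laplace distribution, that paper found numerically that the share falls to a single minimum and then rises with the sample size. It expressly made no general claim about the shape of the curve.

The shape matters for design. If the curve is U-shaped, there is one most selective sample size, and every step toward it is an improvement. Otherwise, a field that enlarges its studies may see its significant findings become more relevant, then less relevant, then more relevant again. We therefore ask:

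\begin{quote}
\emph{Can the test itself guarantee a single most selective sample size, whatever the population of effects? If it cannot, how badly can the U-shape fail?}
\end{quote}

The answer has three parts. First, the guarantee depends only on the significance level, and it holds exactly when
\begin{equation}
\alpha\ge\alpha^*=2\Phi(-\sqrt3)\approx0.0833.
\label{eq:astar}
\end{equation}
Thus it holds for a $10\%$ test and fails for a $5\%$ test. Below $\alpha^*$ there is no bound on the number of local minima, even among normal scale mixtures. Local maxima are nevertheless confined to an explicit range of low information, and they can occur anywhere in that range.

Second, we measure the failure by the largest factor by which the odds of an irrelevant discovery can exceed their values at both a smaller and a larger sample size. This factor is close to one at the $5\%$ level. It grows as a power of $1/\alpha$, and we find the exponent exactly. At $\alpha\approx5\times10^{-8}$, the share can move from $30\%$ to $75\%$ and back to $29\%$.

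Third, we give a condition on $G$ that restores the U-shape at every level. It concerns only the meaningful effects, and it holds in all three of the examples above.

\section{Related work and distinction from existing shape results}

Berkson (1938) and Hodges and Lehmann (1954) discussed the detection of unimportant effects by large samples. Wilson, Harris, and Wixted (2022) argued that, when small effects are ubiquitous, a significant result best supports a theory at an intermediate sample size. Hait (2026) introduced the share studied here and derived its two limits. The intermediate optimum is therefore a known phenomenon. We know of no earlier result on whether it is unique.

The share is a ratio of two integral transforms, and there are general sufficient conditions for such ratios to be unimodal. They come from total positivity (Karlin, 1968; Karp, Vishnyakova, and Zhang, 2024) and from l'Hospital-type monotonicity rules (Pinelis, 2006; Mao and Tian, 2024). In particular, Mao and Tian assume monotonicity of the quotient of the kernel's second and first derivatives. The short proof of Theorem~\ref{thm:boundary}(a) uses that idea, as does one step in Proposition~\ref{prop:bound}. Most of our work concerns levels below $\alpha^*$, where this monotonicity fails.

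The constant $\sqrt3$ also has precedents. Segura (2014, Theorem~1 and its proof) shows that the power of a chi-square test with $d$ degrees of freedom is concave in the noncentrality when the critical value is at most $d+2$, and otherwise has one inflection point. That inflection point is the square of our $\lambda_c$. The level $\alpha^*$ appears, with the opposite inequality, in the validity of Student's test for normal scale mixtures (Bakirov and Sz\'ekely, 2005; Ibragimov and M\"uller, 2010). What is new here is the role of these constants in selection, together with the oscillation, rebound, and log-concavity results.

\section{Selection and information}

\subsection{The share and its odds}

Let $\hat\theta\mid\Theta\sim N(\Theta,s^2)$ and $S=\{|\hat\theta|>cs\}$, where $c>0$ and $\alpha=2\Phi(-c)$. The power at standardized effect $x\ge0$ is
\[
q(x)=\Phi(x-c)+\Phi(-x-c).
\]
We hold $G$ and $\Delta$ fixed and vary the relevance-resolution index $\lambda=\Delta/s$ over $(0,\infty)$. In a sample of size $n$, this index is proportional to $\sqrt n$. Throughout, an \emph{effect distribution} is any $G$ with
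\[
P(0<|\Theta|<\Delta)>0,\qquad P(|\Theta|\ge\Delta)>0.
\]

Let $\mu$ and $\nu$ be the restrictions of the law of $|\Theta|/\Delta$ to $[0,1)$ and $[1,\infty)$. They describe the negligible and the meaningful effects. Put
\[
A(\lambda)=\int q(\lambda r)\,d\mu(r),\qquad
B(\lambda)=\int q(\lambda r)\,d\nu(r),\qquad
\omega=\frac AB.
\]
Then $\IDS=\omega/(1+\omega)$. Multiplying $\mu$ or $\nu$ by a positive constant does not change the shape of $\omega$, so examples need not be normalized.

Because $q$ is strictly increasing, $\IDS(\lambda)<P(|\Theta|<\Delta)$ for every $\lambda$. Write $p_0=P(\Theta=0)$. By dominated convergence, the share tends to $P(|\Theta|<\Delta)$ as $\lambda\to0$, and also as $\lambda\to\infty$ if $p_0=0$. If $p_0>0$, the second limit is smaller.

We call the share \emph{U-shaped} if, for some $\lambda^*\in(0,\infty)$, it is strictly decreasing on $(0,\lambda^*]$ and strictly increasing on $[\lambda^*,\infty)$.

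\subsection{Two elasticities of the power function}

Write $Df(x)=xf'(x)$, and define
\begin{equation}
\psi=Dq=2\varphi(c)\,x e^{-x^2/2}\sinh(cx),\qquad
\eta=\frac{Dq}{q},\qquad
\rho=\frac{D\psi}{\psi}=1+cx\coth(cx)-x^2.
\label{eq:elastic}
\end{equation}
The functions $Dq$, $D^2q$, and $\eta$ are bounded and tend to zero at $0$ and at $\infty$. In particular, $D$ and $D^2$ may be applied to $A$ and $B$ under the integral sign.

\begin{lemma}[Shape of the elasticities]
\label{lem:shape}
(a) If $c\le\sqrt3$, then $\rho$ is strictly decreasing; set $\lambda_c=0$. If $c>\sqrt3$, there is a unique $\lambda_c>0$ with
\begin{equation}
c\lambda_c\coth(c\lambda_c)=1+\lambda_c^2.
\label{eq:lambdac}
\end{equation}
In that case $\rho>2$ on $(0,\lambda_c)$, $\rho(0+)=\rho(\lambda_c)=2$, and $\rho$ is strictly decreasing on $[\lambda_c,\infty)$.

(b) For every $c$ there is an $x_0>0$ such that $\rho>\eta$ and $D\eta>0$ on $(0,x_0)$, while $\rho<\eta$ and $D\eta<0$ on $(x_0,\infty)$. On $(x_0,\infty)$, the function $-D\rho$ is positive and increasing.
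\end{lemma}

\begin{proof}
The partial-fraction expansion of $\coth$ gives
\begin{equation}
\rho(x)=2-x^2+\sum_{k\ge1}\frac{2c^2x^2}{c^2x^2+\pi^2k^2}.
\label{eq:partial}
\end{equation}
As a function of $x^2$, this is strictly concave, starts at $2$ with slope $c^2/3-1$, and tends to $-\infty$. Part (a) follows.

The difference $\rho-\eta$ starts at $2$ and tends to $-\infty$, so it has a first zero $x_0$. Direct differentiation gives
\[
D\eta=\eta(\rho-\eta),\qquad D\{q(\rho-\eta)\}=q\,D\rho.
\]
The second identity implies $D\rho(x_0)\le0$. By strict concavity, $-D\rho=-2x^2\,d\rho/d(x^2)$ is positive and increasing beyond $x_0$. The second identity now gives $\rho<\eta$ there, and the first gives the signs of $D\eta$.
\end{proof}

\subsection{A criterion at stationary points}

The share always attains its infimum. It starts at its supremum, so it suffices to show that it is eventually increasing. Choose $0<r_1<r_2<1$ with $\mu([r_1,r_2])>0$. Since $\psi$ is eventually decreasing, for large $\lambda$ we have
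\[
\frac{DA}{DB}\ge\frac{\mu([r_1,r_2])}{\nu([1,\infty))}\,\frac{\psi(\lambda r_2)}{\psi(\lambda)}\longrightarrow\infty.
\]
The ratio $A/B$ is bounded, so $D\omega>0$ for large $\lambda$.

At a stationary point of $\omega$, the ratios $DA/A$ and $DB/B$ have a common value $m>0$, and
\begin{equation}
D^2\log\omega=\frac{D^2A}{A}-\frac{D^2B}{B}
=m\left(\frac{D^2A}{DA}-\frac{D^2B}{DB}\right).
\label{eq:second}
\end{equation}
If \eqref{eq:second} is positive at every stationary point in an interval, then $D\log\omega$ crosses zero only upward there, and hence at most once. If the interval is $(0,\infty)$, the share is therefore U-shaped.

\section{A significance-level boundary}

\begin{theorem}[The boundary for a universal U-shape]
\label{thm:boundary}
Fix $\Delta>0$.

(a) For every $c$ and every effect distribution, the share has at most one stationary point with $\lambda\ge\lambda_c$, and any such point is a strict local minimum. In particular, if $\alpha\ge\alpha^*$, the share is U-shaped for every effect distribution.

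(b) If $\alpha<\alpha^*$, then for every $k$ there is a finite mixture of centered normal distributions whose share has at least $k$ local minima.
\end{theorem}

\begin{proof}
(a) Let $\lambda\ge\lambda_c$. By Lemma~\ref{lem:shape}(a), $\rho(x)>\rho(\lambda)$ for $0<x<\lambda$, and $\rho(x)\le\rho(\lambda)$ for $x\ge\lambda$. Since $D^2q=\rho\,Dq$,
\[
D^2A>\rho(\lambda)\,DA,\qquad D^2B\le\rho(\lambda)\,DB.
\]
Thus \eqref{eq:second} is positive if $\lambda$ is stationary. If $\alpha\ge\alpha^*$, then $\lambda_c=0$.

(b) We first construct a mixture of power curves that oscillates around a straight line. We then produce that line with two further normal components.

If $\Theta\sim N(0,v)$ and $s^{-2}=y$, then $P(S)=Q(vy)$, where
\[
Q(v)=2\Phi\left(-\frac{c}{\sqrt{1+v}}\right),\qquad
Q'(0)=c\varphi(c),\qquad Q''(0)=\frac{c^2-3}{2}\,Q'(0)>0.
\]
Let $Q_0(v)=Q(v)-\alpha-Q'(0)v$. Then $Q_0(v)\sim Q''(0)v^2/2$ as $v\to0$, and $Q_0(v)\sim-Q'(0)v$ as $v\to\infty$. Hence the Mellin transform
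\[
\mathcal M(z)=\int_0^\infty Q_0(v)\,v^{-z-1}\,dv
\]
is analytic on $1<\operatorname{Re}z<2$. Along the real axis it tends to $-\infty$ as $z\downarrow1$ and to $+\infty$ as $z\uparrow2$. It therefore vanishes at some $\beta\in(1,2)$. Its zeros are isolated, so $\mathcal M(\beta+i\tau)\ne0$ for some $\tau>0$. A change of variables gives
\begin{equation}
\int_0^\infty Q_0(vy)\,v^{-\beta-1}\{1+\cos(\tau\log v)\}\,dv
=y^\beta\operatorname{Re}\{y^{i\tau}\mathcal M(\beta+i\tau)\}.
\label{eq:mellin}
\end{equation}
The right side changes sign infinitely often. Choose $0<y_0<\cdots<y_{2k}$ so that it is negative at the even-indexed points and positive at the odd-indexed points. The weight in \eqref{eq:mellin} is nonnegative. Truncating the integral and taking a fine Riemann sum therefore gives finitely many $w_j,v_j>0$ for which
\[
F(y)=\sum_jw_jQ_0(v_jy)
\]
has the same signs at $y_0,\ldots,y_{2k}$.

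Put $W=\sum_jw_j$ and $V=\sum_jw_jv_j$. For small $\delta>0$, take the threshold to be $\delta$ and take $G$ proportional to
\[
\sum_jw_jN(0,v_j)+V\delta^{-4}N(0,\delta^4)+\alpha(V\delta^{-4}-W)N(0,\delta^{-10}).
\]
The probability of a negligible effect is $O(\delta)$ under each $N(0,v_j)$. It is $1-2\Phi(-1/\delta)$ under the narrow component and $O(\delta^6)$ under the wide component. For fixed $y$,
\[
Q(\delta^4y)=\alpha+Q'(0)\delta^4y+O(\delta^8),\qquad Q(\delta^{-10}y)=1-O(\delta^5).
\]
At $s^{-2}=y$, the unnormalized mixture consequently satisfies
\[
B-A=\sum_jw_jQ(v_jy)-\{\alpha V\delta^{-4}+VQ'(0)y\}+\alpha(V\delta^{-4}-W)+O(\delta)=F(y)+O(\delta).
\]
For small $\delta$, the share is thus above $1/2$ at $y_0,y_2,\ldots,y_{2k}$ and below $1/2$ at the points between them. This gives $k$ local minima. Multiplying $\Theta$ and $s$ by $\Delta/\delta$ restores the prescribed threshold.
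\end{proof}

The distributions in part (b) are smooth, symmetric, and unimodal, and they have Gaussian tails. These properties together do not limit the number of minima. The range of information in part (a) cannot be enlarged either.

\begin{proposition}[Where local maxima can occur]
\label{prop:location}
The share has a local maximum at $\lambda_0>0$ for some effect distribution if and only if $\lambda_0<\lambda_c$.
\end{proposition}

\begin{proof}
Necessity is Theorem~\ref{thm:boundary}(a). If $\lambda_0<\lambda_c$, then $\rho(\lambda_0)>\rho(0+)$. Choose $x\in(0,\lambda_0)$ so small that $\rho(x)<\rho(\lambda_0)$ and $\eta(x)<\eta(\lambda_0)$. Let $\mu$ be a unit mass at $x/\lambda_0$. For large $R$, let $\nu$ have a unit mass at $1$ and mass
\[
\frac{q(\lambda_0)\{\eta(\lambda_0)-\eta(x)\}}{q(\lambda_0R)\{\eta(x)-\eta(\lambda_0R)\}}>0
\]
at $R$. Then $DA/A=DB/B=\eta(x)$ at $\lambda_0$, so this point is stationary. As $R\to\infty$, the mass at $R$ stays bounded, and $D^2B/DB\to\rho(\lambda_0)$. Since $D^2A/DA=\rho(x)$, expression \eqref{eq:second} is negative for large $R$.
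\end{proof}

\begin{remark}[The $5\%$ level]
At $\alpha=0.05$, equation \eqref{eq:lambdac} gives $\lambda_c\approx1.111$ and $q(\lambda_c)\approx0.199$. Thus no local maximum is possible once the test has $20\%$ power at the relevance threshold.
\end{remark}

\section{How far the share can rebound}

Counting minima does not show whether the departures from a U-shape are large. Define the \emph{rebound factor}
\[
K(\alpha)=\sup_G\ \sup_{\lambda_1<\lambda_2<\lambda_3}
\frac{\omega(\lambda_2)}{\max\{\omega(\lambda_1),\omega(\lambda_3)\}}.
\]
By the preceding section, $K(\alpha)=1$ exactly when $\alpha\ge\alpha^*$.

\subsection{Moderate levels: a small rebound}

\begin{proposition}[A uniform bound]
\label{prop:bound}
Let $c>\sqrt3$, and suppose that $a_c=q(\lambda_c)-\psi(\lambda_c)/2$ is positive. Then $K(\alpha)\le\alpha/a_c$.
\end{proposition}

\begin{proof}
Define $\tilde q(x)=a_c+\psi(\lambda_c)x^2/(2\lambda_c^2)$ for $x\le\lambda_c$, and $\tilde q(x)=q(x)$ for $x\ge\lambda_c$. This function is positive and increasing. It is twice continuously differentiable because $\rho(\lambda_c)=2$. Use tildes for quantities formed from $\tilde q$.

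The function $\tilde\rho=\min(\rho,2)$ is nonincreasing. Hence $U=D\tilde A/D\tilde B$ satisfies
\[
D\log U=\frac{D^2\tilde A}{D\tilde A}-\frac{D^2\tilde B}{D\tilde B}\ge\tilde\rho(\lambda)-\tilde\rho(\lambda)=0.
\]
The sign of $D\tilde\omega$ is that of $U\tilde B-\tilde A$, and $D(U\tilde B-\tilde A)=\tilde B\,DU\ge0$. It follows that
$\tilde\omega(\lambda_2)\le\max\{\tilde\omega(\lambda_1),\tilde\omega(\lambda_3)\}$ whenever $\lambda_1<\lambda_2<\lambda_3$.

On $(0,\lambda_c)$ we have $\rho>2$, so $\psi(x)/x^2$ is increasing and $Dq\le D\tilde q$. Thus $q-\tilde q$ is nonnegative and nonincreasing, and $q/\tilde q$ decreases from $\alpha/a_c$ to $1$. Consequently,
\[
1\le\frac{B}{\tilde B}\le\frac{q(\lambda)}{\tilde q(\lambda)}\le\frac{A}{\tilde A}\le\frac{\alpha}{a_c}.
\]
This gives $\tilde\omega\le\omega\le(\alpha/a_c)\tilde\omega$, and the bound follows.
\end{proof}

At $\alpha=0.05$, we have $q(\lambda_c)\approx0.19893$ and $\psi(\lambda_c)\approx0.30496$, so $a_c\approx0.04645$ and
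\[
1<K(0.05)<1.08.
\]
An odds ratio of $1.08$ changes a probability by less than $0.02$. At this level, the share can oscillate any number of times, but it cannot both rise and then fall by two percentage points.

\subsection{Stringent levels: the exact exponent}

\begin{theorem}[Growth of the rebound]
\label{thm:rebound}
As $\alpha\to0$,
\[
\log K(\alpha)=\xi\log(1/\alpha)+O\{\log\log(1/\alpha)\},\qquad
\xi=\frac{21\sqrt3-36}{2}.
\]
Distributions supported on three points attain this rate.
\end{theorem}

\begin{proof}
Put $T=c^2/2$ and $L(y)=1-(1-y)_+^2$. For $y\le1$, the power $q(cy)$ lies between $\Phi\{-c(1-y)\}$ and twice that value. For $y\ge1$, it lies in $[1/2,1]$. The standard Gaussian tail bounds therefore give
\begin{equation}
\log q(cy)=T\{L(y)-1\}+O(\log c),
\label{eq:ld}
\end{equation}
uniformly in $y\ge0$. In particular, $T=\log(1/\alpha)+O(\log c)$. Write $\lambda_i=ct_i$ and define
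\[
A_i=\int e^{TL(t_ir)}\,d\mu(r),\qquad B_i=\int e^{TL(t_ir)}\,d\nu(r),\qquad \omega_i=A_i/B_i.
\]
By \eqref{eq:ld}, $\log\omega(\lambda_i)=\log\omega_i+O(\log c)$, uniformly in $G$ and $t_i$. It suffices to show that the supremum of $\omega_2/\max(\omega_1,\omega_3)$ is within a constant factor of $e^{\xi T}$.

For $0<p<1$, let $f_p(y)=L(y)-L(py)$. We use three elementary facts, verified in Appendix~A.1. The function $f_p$ increases up to $y_p=1/(1+p)$ and is nonincreasing afterward. The number $z_0=(3\sqrt3-5)/2$ satisfies $L(z_0)=\xi$. Finally,
\begin{equation}
f_p(y_p)\le L(z_0/p),\qquad\text{with equality at }p^*=(\sqrt3-1)/2.
\label{eq:variational}
\end{equation}

\emph{Upper bound.} Set $p=t_2/t_3$ and $b=\sup_{y\ge t_3}f_p(y)$. Then $B_2\ge B_1$ and $B_2\ge e^{-bT}B_3$. We claim that each $r\in[0,1)$ satisfies
\begin{equation}
L(t_2r)\le\xi\qquad\text{or}\qquad b-f_p(t_3r)\le\xi.
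\label{eq:either}
\end{equation}
Suppose the first inequality fails, so that $t_3r>z_0/p$. If $t_3r\ge y_p$, then $b\le f_p(t_3r)$. Otherwise, \eqref{eq:variational} gives
\[
b-f_p(t_3r)\le f_p(y_p)-f_p(z_0/p)=f_p(y_p)-L(z_0/p)+\xi\le\xi.
\]
This proves \eqref{eq:either}. Since $L\ge0$, it follows that
\[
e^{TL(t_2r)}\le e^{\xi T}\{e^{TL(t_1r)}+e^{-bT}e^{TL(t_3r)}\}.
\]
Integrating with respect to $\mu$ and dividing by $B_2$ yields $\omega_2\le e^{\xi T}(\omega_1+\omega_3)$.

\emph{Lower bound.} For large $T$, take
\[
t_1=1/T,\qquad t_2=z_0/p^*=2-\sqrt3,\qquad t_3=y_{p^*}=\sqrt3-1.
\]
By \eqref{eq:variational}, $L(t_2)$ and $f_{p^*}(t_3)$ have a common value $\ell$. Let $\mu$ be a unit mass at $p^*$. Let $\nu$ have a unit mass at $1$ and mass $e^{T(\ell-1)}$ at $T$. Then
\[
\omega_i=\frac{e^{TL(p^*t_i)}}{e^{TL(t_i)}+e^{T\ell}}.
\]
Using $L(y)\le2y$ for the first inequality, we obtain
\[
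\omega_1\le e^{1-T\ell},\qquad \omega_2=\tfrac12e^{T(\xi-\ell)},\qquad \omega_3\le e^{-T\ell}.
\]
Hence $\omega_2/\max(\omega_1,\omega_3)\ge e^{\xi T}/(2e)$.
\end{proof}

\begin{remark}[A W-shaped curve]
Take $c=5.45$, so that $\alpha\approx5\times10^{-8}$, the usual genome-wide level. Let $|\Theta|/\Delta$ take the values $0.4$, $1$, and $100$ with weights proportional to $500$, $1$, and $6\times10^{-5}$. Direct evaluation gives, approximately,
\[
\begin{array}{c|ccccc}
\lambda&\to0&0.10&1.45&3.95&\to\infty\\\hline
\IDS&0.998&0.30&0.75&0.29&0.998
\end{array}
\]
The rare, very large effects are detected first. Their power then saturates, while the many negligible effects continue to gain power. The moderate meaningful effects next overtake the negligible ones, and finally they saturate as well.
\end{remark}

\section{A condition on the meaningful effects restores the U-shape}

In each counterexample above, the meaningful effects occupy several separate scales. The next theorem shows that a single shape restriction on them removes every rebound.

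\begin{theorem}[Log-concave meaningful effects]
\label{thm:logconcave}
Suppose that, conditionally on $|\Theta|\ge\Delta$, the variable $\log|\Theta|$ has a log-concave density. Then the share is U-shaped for every $\alpha\in(0,1)$, whatever the distribution of the negligible effects.
\end{theorem}

The proof compares the two classes of effects through the functions
\begin{equation}
F_w=D^2q-2w\,Dq+w^2q=q\{(w-\eta)^2+\eta(\rho-\eta)\},\qquad w>0.
\label{eq:Fw}
\end{equation}
For $x\ge x_0$, this quadratic in $w$ has real roots, placed symmetrically around $\eta(x)$. Denote the smaller one by
\[
w_-=\eta-\sqrt{\eta(\eta-\rho)}.
\]
Appendix~A.2 proves the following property.

\begin{lemma}[Monotonicity of the smaller root]
\label{lem:root}
Suppose $\lambda>x_0$ and $\rho(\lambda)>0$. Then $w_-(x)>w_-(\lambda)>0$ for $x_0\le x<\lambda$, and $w_-(x)<w_-(\lambda)$ for $x>\lambda$.
\end{lemma}

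\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Let $\lambda$ be stationary, with $m=DA/A=DB/B$. We show that \eqref{eq:second} is positive. The proof of Theorem~\ref{thm:boundary}(a) covers $\lambda\ge\lambda_c$, so assume $\lambda<\lambda_c$. Then $\rho(\lambda)>2$. For every $w$,
\begin{equation}
D^2\log\omega=\frac1A\int F_w(\lambda r)\,d\mu(r)-\frac1B\int F_w(\lambda r)\,d\nu(r).
\label{eq:compare}
\end{equation}
Choose $w=m$ if $\lambda\le x_0$, and $w=\min\{m,w_-(\lambda)\}$ otherwise. In both cases $0<w<\eta(\lambda)$. In the first, $m$ is a weighted average of $\eta$ over $[0,\lambda)$, where $\eta$ is increasing. In the second, $w_-(\lambda)<\eta(\lambda)$.

\emph{The first integral is positive.} We have $F_w(0)=\alpha w^2>0$. For $0<x<x_0$, equation \eqref{eq:Fw} gives $F_w(x)>0$ because $\rho>\eta$. For $x_0\le x<\lambda$, Lemma~\ref{lem:root} gives $w<w_-(x)$, so again $F_w(x)>0$.

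\emph{The second integral is nonpositive.} Let $g$ be the density of $u=\log r$ under $\nu$. It is log-concave and positive on an interval $(a,b)\subset(0,\infty)$, and zero elsewhere. The right derivative $h$ of $-\log g$ is nondecreasing. Since $g$ is bounded and unimodal, $g'=-hg$ is integrable on $(a,b)$. Set
\[
f(u)=(Dq-wq)(\lambda e^u),\qquad F(u)=F_w(\lambda e^u)=f'(u)-wf(u).
\]
We must show that $\int Fg\le0$.

The function $\eta$ is strictly unimodal, exceeds $w$ at $\lambda$, and tends to zero. Hence there is a $u_1>0$ such that $f>0$ on $[0,u_1)$ and $f<0$ on $(u_1,\infty)$. Moreover,
\[
\int fg=(m-w)B\ge0,
\]
which forces $a<u_1$. We also have
\begin{equation}
w<m\quad\Longrightarrow\quad F\le0\text{ on }[0,u_1].
\label{eq:implication}
\end{equation}
Indeed, if $w<m$, then $\lambda>x_0$ and $w=w_-(\lambda)$. For $\lambda\le x\le\lambda e^{u_1}$, Lemma~\ref{lem:root} gives $w_-(x)\le w\le\eta(x)$, so $w$ lies between the roots of \eqref{eq:Fw}.

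If $b\le u_1$, then $\int fg>0$, so $w<m$ and \eqref{eq:implication} gives $\int Fg\le0$. Suppose instead that $a<u_1<b$. Integration by parts produces nonpositive boundary terms, and $f(u)\{h(u)-h(u_1)\}\le0$ throughout $(a,b)$. Therefore
\[
\int_a^bFg\le\int_a^bf(h-w)g\le\{h(u_1)-w\}(m-w)B.
\]
This is nonpositive unless both $w<m$ and $h(u_1)>w$. In that remaining case, \eqref{eq:implication} and integration by parts on $(u_1,b)$ give
\[
\int_a^bFg\le\int_{u_1}^bFg\le\int_{u_1}^bf(h-w)g\le0.
\]
Thus \eqref{eq:compare} is positive at every stationary point.
\end{proof}

\begin{corollary}[Standard effect distributions]
\label{cor:standard}
The share is U-shaped at every level if the effect distribution has a log-concave density symmetric about zero, or is a centered Student distribution. This remains true after mixing with any distribution on $(-\Delta,\Delta)$, including an atom at zero.
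\end{corollary}

\begin{proof}
If $\Theta$ has a symmetric density $p$, then $\log|\Theta|$ has density $2e^up(e^u)$. If $p$ is log-concave, then $\log p$ is concave and nonincreasing on $[0,\infty)$, so $\log p(e^u)$ is concave. For a Student density, $\log p(e^u)=C_0-C_1\log(1+C_2e^{2u})$ with $C_1,C_2>0$, which is also concave. Restriction to a half-line preserves log-concavity, and the mixing changes $\nu$ only by a constant factor.
\end{proof}

In particular, the three curves computed by Hait (2026) are U-shaped over the whole range of information, and their minima are unique.

\section{Beyond the two-sided scalar test}

\subsection{Chi-square tests}

Let $\hat\theta\mid\Theta\sim N_d(\Theta,s^2I)$, and read $|\cdot|$ as the Euclidean norm. Then $\alpha=P(\chi_d^2>c^2)$.

\begin{proposition}[The boundary in dimension $d$]
\label{prop:chi}
For each fixed $d$, Theorems~\ref{thm:boundary}--\ref{thm:logconcave} and Propositions~\ref{prop:location}--\ref{prop:bound} hold with $\sqrt3$ replaced by $\sqrt{d+2}$ and $\alpha^*$ replaced by
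\[
\alpha_d^*=P(\chi_d^2>d+2).
\]
Here $\lambda_c$ is the positive solution of $\rho=2$ if $c^2>d+2$, and is zero otherwise. The exponent $\xi$ does not change.
\end{proposition}

The verification is in Appendix~A.3. We have $\alpha_2^*=e^{-2}\approx0.135$, and $\alpha_d^*\to1/2$ by the central limit theorem. A $10\%$ test thus loses its guarantee already in two dimensions.

\subsection{One-sided tests}

For nonnegative effects and the rule $\hat\theta>cs$ with $c>0$, we have $q(x)=\Phi(x-c)$ and $\rho(x)=1+cx-x^2$. Now $\rho>\rho(0)=\rho(c)$ on $(0,c)$, and $\rho$ is strictly decreasing afterward. The proofs of Theorem~\ref{thm:boundary}(a) and Proposition~\ref{prop:location} apply with $\lambda_c=c$. Local maxima are therefore possible exactly when the power at the threshold is below one half. No one-sided level below $1/2$ guarantees a U-shape.

\subsection{Testing against the relevance boundary}

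The confidence-set classifier of Hait (2026) declares an effect meaningful when $|\hat\theta|>\Delta+cs$. Under this rule, more information always improves selection.

\begin{proposition}[Monotone selection]
\label{prop:monotone}
For every $c>0$ and every scalar effect distribution, the probability $P(|\Theta|<\Delta\mid|\hat\theta|>\Delta+cs)$ is strictly decreasing in $\lambda$.
\end{proposition}

\begin{proof}
The selection probability is $\pi_r(\lambda)=\Phi(-u_-)+\Phi(-u_+)$, where $u_\pm=c+\lambda(1\pm r)$. It suffices to show that $\pi_r/\pi_1$ is nondecreasing in $\lambda$ for $r\ge1$ and strictly decreasing for $r<1$. For $r\ge1$,
\[
\pi_r-\pi_1=\int_0^{\lambda(r-1)}\{\varphi(t-c)-\varphi(t+c+2\lambda)\}\,dt
\]
is nonnegative and nondecreasing in $\lambda$, while $\pi_1$ is decreasing. For $0<r<1$, let $H(u)=\varphi(u)/\Phi(-u)$ be the normal hazard rate, which is increasing. Then
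\[
\frac{\partial}{\partial r}\log\pi_r
=\frac{\lambda H(u_-)\{1-e^{-2\lambda r(\lambda+c)}\}}{1+\exp\bigl(-\int_{u_-}^{u_+}H\bigr)}.
\]
This is strictly increasing in $\lambda$, because $u_-$ and $u_+-u_-$ both increase. Integrating from $r$ to $1$ shows that $\pi_1/\pi_r$ is strictly increasing for $0\le r<1$.
\end{proof}

\section{Discussion}

\subsection{What the boundary means for design}

The boundary \eqref{eq:astar} is not a reason to prefer a $10\%$ test to a $5\%$ test. It concerns the shape of the curve and does not rank the heights of different curves. At the $5\%$ level, Proposition~\ref{prop:bound} shows that the U-shape is a good approximation for every population of effects.

The distinction becomes substantial at the levels used in large-scale screening. There, a sample size that is locally optimal may be separated from another optimum by a wide range of much poorer designs. Theorem~\ref{thm:logconcave} shows that a planning model with a centered normal, Laplace, or Student slab can never display this behavior, even when the actual population does.

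\subsection{Limitations and extensions}

Our results assume Gaussian estimates with a known standard error common to all studies, and an effect distribution that does not change with the sample size. They do not cover $t$ tests whose degrees of freedom grow with $n$. We also treat information as continuous, so a coarse grid of sample sizes may miss some oscillations.

The condition in Theorem~\ref{thm:logconcave} is sufficient, and we do not claim that it is necessary. Theorem~\ref{thm:rebound} determines the growth exponent of $K(\alpha)$, but the exact value at a fixed level below $\alpha^*$ remains open.

\section{Conclusion}

The irrelevant discovery share of the two-sided Gaussian test is U-shaped for every effect distribution precisely when the critical value is at most $\sqrt3$. With a larger critical value, it can oscillate any number of times in the range $\lambda<\lambda_c$, and the worst rebound in its odds grows like $\alpha^{-\xi+o(1)}$. Log-concavity of the meaningful effects on the logarithmic scale restores a unique optimum at every level. Testing against the relevance boundary makes the share decrease throughout.

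\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bakirov, N. K. and Sz\'ekely, G. J. (2005). Student's $t$-test for Gaussian scale mixtures. \emph{Zapiski Nauchnykh Seminarov POMI} 328, 5--19.
\item Berkson, J. (1938). Some difficulties of interpretation encountered in the application of the chi-square test. \emph{Journal of the American Statistical Association} 33, 526--536.
\item Hait, S. (2026). When is a relevance threshold statistically resolvable? Minimax limits for effect classification. arXiv:2609.15811.
\item Hodges, J. L. and Lehmann, E. L. (1954). Testing the approximate validity of statistical hypotheses. \emph{Journal of the Royal Statistical Society, Series B} 16, 261--268.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28, 453--468.
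\item Karlin, S. (1968). \emph{Total Positivity}, Volume I. Stanford University Press.
\item Karp, D., Vishnyakova, A., and Zhang, Y. (2024). Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755.
\item Mao, Z.-X. and Tian, J.-F. (2024). Monotonicity rules for the ratio of two function series and two integral transforms. \emph{Proceedings of the American Mathematical Society} 152.
\item Pinelis, I. (2006). On l'Hospital-type rules for monotonicity. \emph{Journal of Inequalities in Pure and Applied Mathematics} 7, Article 40.
\item Segura, J. (2014). Monotonicity properties and bounds for the chi-square and gamma distributions. arXiv:1406.6106.
\item Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, second edition. Cambridge University Press.
\item Wilson, B. M., Harris, C. R., and Wixted, J. T. (2022). Theoretical false positive psychology. \emph{Psychonomic Bulletin and Review} 29. doi:10.3758/s13423-022-02098-w.
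\end{list}

\section*{Appendix}

\subsection*{A.1 The optimization behind the rebound exponent}

For $0\le y\le1$,
\[
f_p(y)=2(1-p)y-(1-p^2)y^2=\frac{1-p}{1+p}-(1-p^2)(y-y_p)^2.
\]
For $y\ge1$, the function $f_p(y)=1-L(py)$ is nonincreasing. This gives the stated shape of $f_p$.

Put $v=\sqrt{2p/(1+p)}\in(0,1)$. Then $f_p(y_p)=1-v^2=L(1-v)$. The inequality in \eqref{eq:variational} is therefore equivalent to
\[
z_0\ge p(1-v)=\frac{v^2(1-v)}{2-v^2}.
\]
The derivative of the right side with respect to $v$ is
\[
\frac{v(v-2)(v^2+2v-2)}{(2-v^2)^2}.
\]
Its maximum thus occurs at $v=\sqrt3-1$, where $p=p^*$ and $p(1-v)=z_0$. Finally,
\[
L(z_0)=1-\left(\frac{7-3\sqrt3}{2}\right)^2=\frac{21\sqrt3-36}{2}.
\]

\subsection*{A.2 Proof of Lemma~\ref{lem:root}}

By Lemma~\ref{lem:shape}(b), $\rho$ is strictly decreasing on $[x_0,\infty)$, and $\rho(x_0)=\eta(x_0)>0$. Let $J$ be the interval of points $x\ge x_0$ at which $\rho(x)>0$. To the right of $J$ we have $w_-\le0$. It suffices to show that $w_-$ is positive and strictly decreasing on $J$.

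On $J$, define
\[
v=\frac1\rho-\frac1\eta\ge0,\qquad \zeta=-\frac{D\rho}{\rho^3}.
\]
Then $v(x_0)=0$, and $\zeta$ is nonnegative and increasing by Lemma~\ref{lem:shape}(b). From $D\eta=\eta(\rho-\eta)$ and $D\psi=\rho\psi$, we obtain
\[
Dv=\rho(\zeta-v),\qquad D(\psi v)=\zeta\,D\psi.
\]
Since $\psi$ is increasing on $J$,
\[
\psi(x)v(x)=\int_{x_0}^x\zeta\,d\psi\le\zeta(x)\psi(x).
\]
Thus $v\le\zeta$, and $v$ is nondecreasing. The product of the two roots of \eqref{eq:Fw} is $\eta\rho$, so
\[
\frac1{w_-}=\frac{\eta+\sqrt{\eta(\eta-\rho)}}{\eta\rho}=\frac1\rho+\sqrt{\frac v\rho}.
\]
The right side is positive and strictly increasing on $J$, which proves the lemma.

\subsection*{A.3 Proof of Proposition~\ref{prop:chi}}

The derivative formula for the noncentral chi-square distribution (Segura, 2014, equations (9) and (16)) gives
\[
\psi(x)=x^2(c/x)^{d/2}e^{-(x^2+c^2)/2}I_{d/2}(cx).
\]
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2}$. Then $I_{d/2}(z)$ is a constant multiple of $z^{d/2}\prod_k(1+z^2/j_k^2)$, and $\sum_kj_k^{-2}=1/(2d+4)$ (Watson, 1944, Chapter~XV). Hence
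\[
\rho(x)=2-x^2+\sum_{k\ge1}\frac{2c^2x^2}{c^2x^2+j_k^2}.
\]
Like \eqref{eq:partial}, this is strictly concave in $x^2$, starts at $2$, and tends to $-\infty$. Its initial slope is $c^2/(d+2)-1$. Also, $\psi(x)=O(x^2)$ at zero and $\log\psi(x)\sim-x^2/2$ at infinity. Lemmas~\ref{lem:shape} and~\ref{lem:root}, the criterion of Section~3.3, Theorems~\ref{thm:boundary}(a) and~\ref{thm:logconcave}, and Propositions~\ref{prop:location} and~\ref{prop:bound} use only these properties.

For Theorem~\ref{thm:boundary}(b), use the components $N_d(0,vI)$. Then $Q(v)=P\{\chi_d^2>c^2/(1+v)\}$, and
\[
\frac{Q''(0)}{Q'(0)}=\frac{c^2-d-2}{2}.
\]
The narrow component has probability $P(\chi_d^2>\delta^{-2})$ of a meaningful effect, which is smaller than every power of $\delta$. The other error bounds remain valid, so the construction is unchanged.

For Theorem~\ref{thm:rebound}, we have $q(x)\ge\Phi(x-c)$ for all $x$, and $q(x)\le P\{\chi_d^2>(c-x)^2\}$ for $x\le c$. These bounds give \eqref{eq:ld} for fixed $d$, and the rest of that proof uses only \eqref{eq:ld}.

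\end{document}
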